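# Ordinal Envy under the Latin Square Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Latin square allocation, $n$ items are assigned to $n$ agents over $n$ rounds so that nobody receives two items in one round or the same item twice. We ask how much envy is unavoidable when the agents report only rankings of the item–round pairs. The *ordinal envy* of an allocation is the least $c$ for which it is envy-free up to $c$ goods under all additive valuations consistent with the rankings. Without constraints, round robin achieves $c\le1$. We show that for complete Latin square allocations the worst case is $\Theta(\sqrt n)$. A randomized polynomial-time algorithm attains this bound for every $n$, and it is NP-hard to distinguish instances whose minimum ordinal envy is $0$ from those where it is $\Omega(\sqrt n)$. Small envy is also costly for partial allocations: for every integer $c\ge1$, there are rankings for which an allocation with ordinal envy at most $c$ can assign no more than $32n^{2-1/(8c)}$ of the $n^2$ pairs. Finally, when $n$ is a power of two and there are at most $d$ distinct rankings, for a fixed $d\ge3$, the worst-case ordinal envy of complete allocations is $\Theta(\log n)$.

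## 1 Introduction

Many procedures for dividing indivisible goods ask the participants only to rank them. In the unconstrained additive setting, rankings already suffice for a strong guarantee. If the agents take turns picking their best remaining good, the outcome is envy-free up to one good (EF1), whatever numerical values lie behind the rankings.

Kawase, Roy and Sanpui [11] introduced the *Latin square allocation* (LSA) problem. There are $n$ agents, $n$ items and $n$ rounds. The goods are the $n^2$ item–round pairs, called *cells*, and no agent may hold two cells with the same item or the same round. A complete allocation is thus a Latin square whose symbols are the agents. One of their applications is a sightseeing schedule, in which each group visits each location once and no two groups meet. A group can often say which visits it prefers without being able to say by how much.

This leads to our question: **how fair can a Latin square allocation be if the agents only rank the cells?**

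The constraint creates an obstacle that picking sequences do not face. Suppose everybody prefers the first half of the trip to the second. A group that sees fewer of its favorite locations early than another group may envy that group's early schedule. A group that sees more of them early has fewer left, and may envy the other group's late schedule. To exclude both kinds of envy, all groups must split these locations between the two halves in nearly the same proportion. Ordinal envy therefore becomes a problem in discrepancy theory, and we determine its worst-case order.

### 1.1 Related Work

Kawase, Roy and Sanpui [11] study LSA with numerical valuations. They give approximation and parameterized algorithms for welfare, an instance with $n=2$ that has no complete EF1 allocation, and NP-hardness results for several fairness notions. Adams and Segal-Halevi [1] use Latin squares for repeated assignment. There, preferences concern the items, and fairness is required after every round. To our knowledge, ordinal envy for rankings of the cells has not been studied.

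Envy-freeness for all valuations consistent with given rankings is called *necessary* or *stochastic-dominance* (SD) envy-freeness [2, 4]. Ordinal envy at most $1$ is the property SD-EF1. It is known that SD-EF1 can fail under side constraints. Cookson, Ebadian and Shah [7, Theorem 5] give a two-agent example in temporal fair division. For two-agent examples with conflict constraints, see Haviv [9, Proposition 4.6] and the references there. These examples rule out SD-EF1 for complete allocations. Our lower bounds grow with $n$ and also cover partial allocations.

Discrepancy theory has been applied to envy among groups by Manurangsi and Suksompong [14], and to envy with externalities by Connor et al. [6]. Our algorithm uses the partial coloring method of Spencer [17] in the form due to Lovett and Meka [13]. We treat prefixes through segments of geometrically increasing lengths, as is standard for the discrepancy of permutations [18]. We also split recursively, as Doerr and Srivastav [8] do for multicolor discrepancy. The additional difficulty here is that all $n$ color classes must be perfect matchings.

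### 1.2 Our Results

In Section 3, we give a randomized polynomial-time algorithm that finds, for every $n$, a complete allocation with ordinal envy $O(\sqrt n)$ (Theorem 1). This is an analogue of Spencer's theorem for Latin squares. Random relabeling of a fixed square and a union bound give only $O(\sqrt{n\log n})$. When $n$ is a power of two, we also obtain ordinal envy $O(\sqrt d\log(2n/d))$ for $d$ distinct rankings, and ordinal proportionality up to polylogarithmically many goods for arbitrary rankings (Theorem 2).

In Section 4, we prove lower bounds. Some instances force every complete allocation to have ordinal envy at least $\sqrt n/51$, and three distinct rankings can force $\Omega(\log n)$ (Theorem 3). For partial allocations, achieving ordinal envy at most $c$, where $1\le c\le\sqrt n/102$, can require $\Omega(n^2/c)$ empty cells (Theorem 4). If $c=o(\log n)$, it can require leaving almost all cells empty (Theorem 5).

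In Section 5, we show that it is NP-hard to distinguish minimum ordinal envy $0$ from $\Omega(\sqrt n)$ for complete allocations (Theorem 6).

## 2 Preliminaries

### 2.1 Model

Let $N=M=R=[n]$ be the sets of agents, items and rounds. A *matching* is a set of cells in $M\times R$, no two of which share an item or a round. An *allocation* $A=(A_i)_{i\in N}$ consists of pairwise disjoint matchings, called bundles. We write $|A|=\sum_i|A_i|$. The allocation is *complete* if $|A|=n^2$. An allocation that need not be complete is *partial*.

Each agent $i$ has a *ranking* $\succeq_i$, which is a weak order on the cells. Its *top sets* are the empty set and the sets $\{z:z\succeq_i z_0\}$ for $z_0\in M\times R$. A nonnegative additive valuation $v_i$ is *consistent* with $\succeq_i$ if $z\succeq_i z'$ implies $v_i(z)\ge v_i(z')$. An allocation is *envy-free up to $c$ goods* (EF$c$) if, for all $i,a\in N$, some at most $c$ cells can be deleted from $A_a$ so that the rest has value at most $v_i(A_i)$ under $v_i$.

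Define the *ordinal envy* of $A$ by
$$\operatorname{env}(A)=\max\bigl\{|A_a\cap S|-|A_i\cap S| : i,a\in N,\ S\text{ a top set of }\succeq_i\bigr\}.$$
The following standard observation explains this definition.

**Lemma 1.** *For an integer $c\ge0$, we have $\operatorname{env}(A)\le c$ if and only if $A$ is EF$c$ for all consistent valuations.*

*Proof.* The indicator of a top set is a consistent valuation, which proves the "if" direction. Conversely, delete from $A_a$ its $c$ best cells under $\succeq_i$, or all its cells if it has fewer. The rest has $\max\{0,|A_a\cap S|-c\}\le|A_i\cap S|$ cells in each top set $S$ of $\succeq_i$. Every consistent valuation is a nonnegative combination of indicators of top sets, so the claim follows. ∎

Breaking ties only adds top sets. Hence it suffices to prove upper bounds for strict rankings, and the lower bounds of Section 4 survive any tie-breaking.

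**Example 1.** Partition the rounds into *periods* $Y_1,\dots,Y_T$, and give each agent a weak order on the items. In the resulting *period instance*, every agent ranks the cells first by period, with earlier periods better, and then by her order on the items. We call the top sets of her item order her *favorite sets*. She *likes* $X\subseteq M$ if her item order has just the classes $X$ and $M\setminus X$, with $X$ better.

With two periods, an agent who likes $X$ has the ranking
$$X\times Y_1\ \succ\ (M\setminus X)\times Y_1\ \succ\ X\times Y_2\ \succ\ (M\setminus X)\times Y_2 .$$
In a complete allocation, all bundles have the same number of cells in $M\times Y_1$. Merging the two middle classes therefore does not change the ordinal envy of any complete allocation.

### 2.2 Tools

Logarithms without a subscript are natural, and all implicit constants are absolute.

**Lemma 2** (Lovett and Meka [13, Theorem 4]). *Let $u_1,\dots,u_m\in\mathbb R^s$, $x\in[-1,1]^s$ and $0<\delta<0.1$. Let $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_t\exp(-\lambda_t^2/16)\le s/16$. A randomized algorithm, running in time polynomial in $m$, $s$ and $1/\delta$, finds with probability at least $0.1$ a point $x'\in[-1,1]^s$ such that $|\langle x'-x,u_t\rangle|\le\lambda_t\|u_t\|_2$ for all $t$, and $|x'_p|\ge1-\delta$ for at least $s/2$ coordinates $p$.*

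We also use three standard concentration bounds [10, 15].

- **(C1)** For independent uniform signs $\xi_t$, we have $\Pr[|\sum_t a_t\xi_t|>\theta]\le2\exp(-\theta^2/(2\sum_t a_t^2))$.
- **(C2)** The mean of $q$ values sampled without replacement from a population in $[0,1]$ differs from the population mean by more than $\theta$ with probability at most $2\exp(-2q\theta^2)$.
- **(C3)** Suppose a function of a uniformly random ordering of at most $n$ elements changes by at most $D$ under every transposition. Then it differs from its mean by more than $\theta$ with probability at most $2\exp(-\theta^2/(2nD^2))$.

The success of each random step below can be checked in polynomial time, and we repeat the step until it succeeds. "Efficiently" means in expected polynomial time.

## 3 Algorithms for Complete Allocations

Throughout this section the rankings are strict. A *$q$-system* is a union of blocks $X\times Y\subseteq M\times R$ with $|X|=|Y|=q$, no two of which share an item or a round. Its *span* is the set of items and rounds that it meets. Thus $M\times R$ is an $n$-system, and a $1$-system is a matching.

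We first show how to split a $q$-system into two $(q/2)$-systems that share every top set almost equally. Repeating this step handles the case where $n$ is a power of two. We then treat arbitrary $n$.

### 3.1 Powers of Two

A *walk* on a finite set $J$ is a finite sequence of *steps*. Each step is a real multiple of a unit vector $e_p$ with $p\in J$, and we say that it lies in coordinate $p$. A walk is *$L$-tame* if, for every $p$ and $h$, any $h$ consecutive terms of the subsequence of steps in coordinate $p$ have a sum of squared norm at most $Lh$.

Summing over coordinates shows that any $h$ consecutive steps of an $L$-tame walk have a sum of squared norm at most $Lh$. Deleting all steps in some of the coordinates preserves tameness.

**Lemma 3.** *Let $L,V,W\ge1$ and $|J|\le n$. Suppose we are given $L$-tame walks on $J$ such that each coordinate has at most $V$ steps in any one walk, and at most $W$ steps in all the walks together. Then we can efficiently find $x\in\{-1,1\}^J$ such that every initial partial sum $u$ of every walk satisfies*
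$$|\langle x,u\rangle|=O\bigl(\sqrt{LW}\,\log(2+Vn/W)\bigr).$$

*Proof.* Put $\delta=1/(20n)$ and start with $x=0$. Call $p$ *active* if $|x_p|<1-\delta$. We proceed in phases, changing only active coordinates.

Consider a phase with $s\ge1$ active coordinates, and delete all steps in the other coordinates. The shortened walks have length at most $Vs$ each and at most $Ws$ in total. For every integer $\ell\ge0$, cut each shortened walk from its beginning into segments of exactly $2^\ell$ steps, ignoring the remainder. Put $\rho_\ell=64W/2^\ell$. There are at most $\rho_\ell s/64$ segments of level $\ell$.

To the sum of each segment of level $\ell$, assign the threshold $0$ if $\rho_\ell\le1$, and $\sqrt{32\log\rho_\ell}$ otherwise. The hypothesis of Lemma 2 holds because
$$\frac{s}{64}\Bigl(\sum_{\ell:\,\rho_\ell\le1}\rho_\ell+\sum_{\ell:\,\rho_\ell>1}\rho_\ell^{-1}\Bigr)\le\frac{s}{16}.$$
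Apply that lemma to the active coordinates. The inner product of $x$ with a segment sum of level $\ell$ is unchanged if $\rho_\ell\le1$. Otherwise it changes by at most
$$\sqrt{32\log\rho_\ell}\cdot\sqrt{64LW/\rho_\ell}=O\bigl(\sqrt{LW}\,\rho_\ell^{-1/4}\bigr).$$

Segments of level $\ell$ exist only if $2^\ell\le Vs$, which implies $\rho_\ell\ge W/(Vs)$. The restriction of $u$ to the active coordinates is an initial partial sum of a shortened walk. It is therefore the sum of at most one segment of each level. Summing a geometric series, we see that this phase changes $\langle x,u\rangle$ by
$$O\bigl(\sqrt{LW}\,\min\{1,(Vs/W)^{1/4}\}\bigr).$$

Each phase at least halves $s$. Hence $O(\log(2+Vn/W))$ phases have $s>W/V$, and the remaining phases contribute $O(\sqrt{LW})$ in total. When no coordinate is active, round each coordinate to its sign. Since $|u_p|\le\sqrt{LW}$ for all $p$, this changes $\langle x,u\rangle$ by at most $n\delta\sqrt{LW}$. ∎

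To split a system, we give signs to its rounds and items, and separate the cells by the product of their two signs. The round signs are random, which creates cancellation within each item. The item signs come from Lemma 3.

**Lemma 4.** *Let $G$ be a $q$-system with $q$ even, and let $d$ rankings be given, where $1\le d\le n$. We can efficiently partition $G$ into $(q/2)$-systems $G^+$ and $G^-$, both with the same span as $G$, such that every top set $S$ of these rankings satisfies*
$$\left|\frac{|G^\pm\cap S|}{q/2}-\frac{|G\cap S|}{q}\right|=O\left(\sqrt{\frac{d\log(2q)}{q}}\,\log\frac{2qn}{d}\right).$$

*Proof.* Within each block, pair up the items and pair up the rounds. Give the two items of each pair opposite signs in an arbitrary way. Give the two rounds of each pair opposite signs, uniformly and independently at random. For a cell $z\in G$, let $\varepsilon(z)$ be the product of the signs of its item and its round. Let $J$ be the set of item pairs, and let $Z_p$ consist of the $2q$ cells of $G$ whose item belongs to $p\in J$.

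Put $L=32\log(2q)$. For a pair $p$ and a ranking $\succ$, list $Z_p$ in the order $\succ$. Call $(p,\succ)$ *bad* if, for some $h$, some $h$ consecutive cells of this list satisfy $(\sum\varepsilon(z))^2>Lh$.

Fix such a run of $h$ cells. Each pair of rounds contains at most four of them. Hence their sum has the form $\sum_t a_t\xi_t$, with independent signs $\xi_t$ and $\sum_t a_t^2\le4h$. By (C1) and a union bound over at most $(2q)^2$ runs, $(p,\succ)$ is bad with probability at most
$$(2q)^2\cdot2\exp(-L/8)=\frac1{2q^2}.$$
A block has $q/2$ item pairs, so its expected number of bad combinations is at most $d/(4q)$. Resample each block until it has at most $d/(2q)$ bad combinations. Each trial succeeds with probability at least $1/2$.

For each ranking $\succ$, form a walk on $J$ by going through the cells of $G$ from best to worst. If $(p,\succ)$ is not bad, a cell $z\in Z_p$ contributes the single step $\varepsilon(z)e_p$. If it is bad, the cell contributes $2q$ successive steps, each equal to $\varepsilon(z)e_p/(2q)$.

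These walks are $L$-tame. This holds by definition in the coordinates that are not bad. A bad coordinate has $4q^2$ steps, and any $h$ of them have a sum of squared norm at most $h^2/(4q^2)\le h$. Moreover, we may take
$$V=4q^2\qquad\text{and}\qquad W=2qd+4q^2\cdot\frac d{2q}=4qd$$
in Lemma 3. Let $x$ be the resulting sign vector, and put each $z\in Z_p$ into $G^+$ or $G^-$ according to the sign of $x_p\varepsilon(z)$. For every top set $S$,
$$\bigl||G^+\cap S|-|G^-\cap S|\bigr|=O\bigl(\sqrt{qd\log(2q)}\,\log(2qn/d)\bigr).$$
Dividing by $q$ gives the stated estimate.

After multiplication by $x$, each block still has $q/2$ items of either sign, and it has $q/2$ rounds of either sign. It thus contributes two blocks of side $q/2$ to each of $G^+$ and $G^-$. These two blocks cover each of its items and rounds exactly once. ∎

The error in Lemma 4 decays with $q$, so the errors of successive splits form a convergent series.

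**Lemma 5.** *Let $G$ be a $q$-system with $q$ a power of two, and let $d$ rankings be given, where $1\le d\le n$. We can efficiently partition $G$ into $q$ matchings with the same span as $G$, such that each matching $F$ and each top set $S$ satisfy*
$$\bigl||F\cap S|-|G\cap S|/q\bigr|=O\bigl(\sqrt d\,\log(2n/d)\bigr)=O(\sqrt n).$$

*Proof.* Apply Lemma 4 recursively. The total error is at most a constant times
$$\sum_{t\ge1}\sqrt{d(t+1)2^{-t}}\,\bigl(t+\log(2n/d)\bigr)=O\bigl(\sqrt d\,\log(2n/d)\bigr).$$
The second estimate follows from $\log(2y)=O(\sqrt y)$ for $y\ge1$. ∎

### 3.2 Arbitrary Order

Assume $n\ge9$. Choose a power of two $q$ with $\sqrt n/2<q\le\sqrt n$, and write $n=qm+r$ with $0\le r<q$. Then $m\ge3$, so a standard construction gives a Latin square $Q$ on $[m]$ with $Q(b,b)=b$ for all $b$ (see [12]).

We will partition the items into $M_0,M_1,\dots,M_m$ and the rounds into $R_0,R_1,\dots,R_m$. The parts $M_0$ and $R_0$ have size $r$, and all other parts have size $q$. Put $M'=M\setminus M_0$ and $R'=R\setminus R_0$. The partitions define $m+1$ $q$-systems, each spanning $M'$ and $R'$:
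$$G_0=\bigcup_{b\in[m]}M_b\times R_b,\qquad G_g=\bigcup_{Q(b,b')=g}M_b\times R_{b'}\quad(g\in[m]).$$
The systems $G_1,\dots,G_m$ partition $M'\times R'$, and $G_g\cap G_0=M_g\times R_g$ for $g\in[m]$.

**Lemma 6.** *We can efficiently choose the partitions so that $\bigl||G_g\cap S|/q-|S|/n\bigr|=O(\sqrt n)$ for all $g\in\{0,\dots,m\}$ and all top sets $S$ of all agents.*

*Proof.* There are at most $n^3$ nonempty top sets. Fix $M_0$ and $R_0$ arbitrarily, and partition $R'$ uniformly at random. For a top set $S$, an item $j\in M'$ and $b\in[m]$, let
$$\beta^S_{jb}=\frac{|S\cap(\{j\}\times R_b)|}{q}-\frac{|S\cap(\{j\}\times R')|}{qm}.$$
Note that $\sum_b\beta^S_{jb}=0$. Put $\eta=2\sqrt{(\log n)/q}$. By (C2), each of the at most $n^5$ inequalities $|\beta^S_{jb}|\le\eta$ fails with probability at most $2n^{-8}$. Fix a partition of $R'$ for which they all hold.

Now order $M'$ uniformly at random and cut it into $M_1,\dots,M_m$. Fix $g$ and $S$, and let $S'=S\cap(M'\times R')$. Each $j\in M'$ meets exactly one block of $G_g$. Let $R_{b(j)}$ be the set of rounds of that block. Then
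$$\frac{|G_g\cap S|}{q}-\frac{|S'|}{qm}=\sum_{j\in M'}\beta^S_{j,b(j)}.$$
Each $b(j)$ is uniform on $[m]$, so this sum has mean zero. A transposition changes it by at most $4\eta$. By (C3), its absolute value exceeds $16\eta\sqrt{n\log n}=O(n^{1/4}\log n)$ with probability at most $2n^{-8}$. A union bound covers the at most $n^4$ choices of $g$ and $S$.

Finally, $0\le|S|/n-|S'|/n\le2r$ and $0\le|S'|/(qm)-|S'|/n\le r$. Since $r<\sqrt n$, the lemma follows. ∎

Algorithm 1 decomposes these systems and then fits in the remaining $r$ agents, items and rounds. Its last three steps adapt the classical singular direct product of Latin squares (see [12]).

> **Algorithm 1: a complete allocation with small ordinal envy**
>
> 1. Choose the partitions by Lemma 6. Partition the agents into $N_0$ of size $r$ and $N_1,\dots,N_m$ of size $q$.
> 2. For each $g\in\{0,\dots,m\}$, split $G_g$ into $q$ matchings by Lemma 5, using all $n$ rankings. Associate a different one of these matchings, $F_a$, with each $a\in N_g$.
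> 3. For $g\in[m]$, give each $a\in N_g$ the cells of $F_a\setminus(M_g\times R_g)$.
> 4. Give each $a\in N_0$ all of $F_a$. Fill $M_0\times R_0$ with a Latin square on $N_0$.
> 5. For $g\in[m]$, split the empty cells of $(M_g\cup M_0)\times(R_g\cup R_0)$ into $q$ perfect matchings of this subarray. Give one to each agent of $N_g$.

**Theorem 1.** *For every $n$ and all rankings, we can find in expected polynomial time a complete allocation $A$ such that*
$$\bigl||A_a\cap S|-|S|/n\bigr|=O(\sqrt n)$$
*for every bundle $A_a$ and every top set $S$ of every agent. In particular, $\operatorname{env}(A)=O(\sqrt n)$.*

*Proof.* For $n<9$, take any complete allocation. Otherwise run Algorithm 1.

Step 3 assigns exactly the cells of $(M'\times R')\setminus G_0$. After it, each agent of $N_g$, for $g\in[m]$, lacks exactly the items $M_g\cup M_0$ and the rounds $R_g\cup R_0$. Step 4 gives each agent of $N_0$ a perfect matching of $M\times R$, using only cells in $G_0\cup(M_0\times R_0)$.

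Consider the subarray for $g$ in Step 5. Each item of $M_g$ has $(q-r)+r=q$ empty cells in it, and so does each item of $M_0$. The same holds for the rounds. The empty cells therefore form a $q$-regular bipartite graph, which can be split efficiently into $q$ perfect matchings by König's theorem. Different subarrays meet only in $M_0\times R_0$, which is already full. Hence the result is a complete allocation.

Each $A_a$ arises from $F_a$ by deleting at most $q$ cells and adding at most $q+r$ cells. Thus $|A_a\cap S|$ and $|F_a\cap S|$ differ by at most $2q\le2\sqrt n$. Lemmas 5 and 6 complete the proof. ∎

When $n$ is a power of two, we can apply the splitting step to the whole square and obtain finer bounds.

**Theorem 2.** *Let $n$ be a power of two. Each of the following can be found in expected polynomial time.*

*(a) If there are at most $d\le n$ distinct rankings, a complete allocation with ordinal envy $O(\sqrt d\log(2n/d))$.*

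*(b) For arbitrary rankings, a complete allocation that is proportional up to $c=O(\log^{5/2}(2n))$ goods for all consistent valuations. That is, each agent $i$ has a set $C_i$ of at most $c$ cells with $v_i(A_i\cup C_i)\ge v_i(M\times R)/n$ for every consistent $v_i$.*

*Proof.* For (a), break ties in equal rankings in the same way, and apply Lemma 5 to $G=M\times R$.

For (b), let all agents initially share $M\times R$. When $q\ge2$ agents share a $q$-system, apply Lemma 4 with only their $q$ rankings, and give each half of the system to half of these agents. Each of the $\log_2n$ levels has error $O(\log^{3/2}(2n))$. Hence, for an integer $c=O(\log^{5/2}(2n))$, we have $|A_i\cap S|\ge|S|/n-c$ for all top sets $S$ of agent $i$.

Let $C_i$ consist of her $c$ best cells outside $A_i$, or all of them if there are fewer. Then
$$|(A_i\cup C_i)\cap S|=\min\{|S|,\ |A_i\cap S|+c\}\ge|S|/n.$$
Taking nonnegative combinations over the top sets proves (b). ∎

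## 4 Lower Bounds

All our constructions are period instances, as in Example 1. Given an allocation, let $B_{a,t}$ be the set of items that agent $a$ receives in period $Y_t$. For a fixed agent, these sets are pairwise disjoint.

**Lemma 7.** *Let $A$ be a partial allocation for a period instance, with $\operatorname{env}(A)\le c$. If $X$ is a favorite set of agent $i$, then $|B_{a,t}\cap X|\le|B_{i,t}\cap X|+2c$ for all $a$ and $t$.*

*Proof.* Let $P=M\times(Y_1\cup\dots\cup Y_{t-1})$. Since $P\cup(X\times Y_t)$ is a top set of agent $i$,
$$|A_a\cap P|+|B_{a,t}\cap X|\le|A_i\cap P|+|B_{i,t}\cap X|+c.$$
Since $P$ is a top set of agent $a$, we also have $|A_i\cap P|\le|A_a\cap P|+c$. Add the two inequalities. ∎

By a *two-period instance* we mean one with $n\ge2$, $T=2$ and $|Y_1|=\lfloor n/2\rfloor$. Write $\alpha_t=|Y_t|/n$, so that $\alpha_1,\alpha_2\ge1/3$. For $U\subseteq M$, let $w(U)$ be the number of empty cells in $U\times R$, divided by $n$.

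**Lemma 8.** *Let $A$ be a partial allocation for a two-period instance, with $\operatorname{env}(A)\le c$, and let $U\subseteq M$. There is an agent $a$ such that every favorite set $X\subseteq U$ of every agent satisfies*
$$\bigl||B_{a,1}\cap X|-\alpha_1|X|\bigr|\le2w(U)+4c.$$

*Proof.* Write $w=w(U)$. The number of items of $U$ that an agent never receives is $w$ on average. Choose an agent $a$ for whom it is at most $w$.

Let $X\subseteq U$ be a favorite set of agent $i$. The average of $|B_{a',t}\cap X|$ over all agents $a'$ is at least $\alpha_t|X|-w$. By Lemma 7,
$$|B_{i,t}\cap X|\ge\alpha_t|X|-w-2c\qquad(t=1,2).$$
As $B_{i,1}$ and $B_{i,2}$ are disjoint, it follows that $|B_{i,t}\cap X|\le\alpha_t|X|+w+2c$ for both $t$. Applying Lemma 7 again gives
$$|B_{a,t}\cap X|\le\alpha_t|X|+w+4c\qquad(t=1,2).$$
The case $t=1$ gives the required upper bound. The lower bound follows from the case $t=2$ and the inequality $|B_{a,1}\cap X|\ge|X|-w-|B_{a,2}\cap X|$. ∎

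We combine this with the classical Hadamard lower bound for discrepancy (see [17]). Let $|U|=s$ be a power of two. Let $H$ be a Hadamard matrix with columns indexed by $U$ and with first row all ones. For each row, take the set of columns where it equals $+1$. We call these $s$ sets the *Hadamard sets* on $U$. The first of them is $U$ itself.

**Lemma 9.** *In the setting of Lemma 8, suppose that every Hadamard set on $U$ is a favorite set of some agent. Then $2w(U)+4c\ge\sqrt s/9$.*

*Proof.* Take $a$ from Lemma 8. For $j\in U$, put $u_j=1-\alpha_1$ if $j\in B_{a,1}$, and $u_j=-\alpha_1$ otherwise. The entry of $Hu$ corresponding to a Hadamard set $X$ equals $2\sum_{j\in X}u_j-\sum_{j\in U}u_j$. By Lemma 8, its absolute value is at most $3(2w(U)+4c)$. On the other hand, $\|Hu\|_2^2=s\|u\|_2^2\ge s^2/9$, so some entry has absolute value at least $\sqrt s/3$. ∎

### 4.1 Complete LSA

**Theorem 3.**

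*(a) For $n\ge2$ and $1\le d\le n$, there is an instance with at most $d$ distinct rankings, each with at most three indifference classes, in which every complete allocation has ordinal envy at least $\sqrt d/51$.*

*(b) For $n\ge3$, there is an instance with three distinct rankings in which every complete allocation has ordinal envy at least $\lfloor\log_3n\rfloor/24$.*

*Proof.* Both instances have two periods. Let $c$ be the ordinal envy of a complete allocation, and note that $w(U)=0$ for all $U$.

For (a), choose a power of two $s$ with $d/2<s\le d$ and a set $U$ of $s$ items. Let every agent like a Hadamard set on $U$, with each such set liked by somebody. Lemma 9 gives $c\ge\sqrt s/36\ge\sqrt d/51$. Now merge the middle classes as in Example 1.

For (b), let $\tau=\lfloor\log_3n\rfloor$ and $|U|=3^\tau$. Newman and Nikolov [16, Theorem 1] construct three orderings of $U$ with the following property: for every $\chi\colon U\to\{-1,1\}$, some prefix $X$ of one of them has $|\sum_{j\in X}\chi(j)|\ge\tau/3+1$. Use these three orderings as the agents' item orders, with the items outside $U$ last.

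Take $a$ from Lemma 8, and let $\chi(j)=1$ exactly when $j\in B_{a,1}$. Since $|\alpha_1-1/2|\le1/(2n)$, every prefix $X$ satisfies $|\sum_{j\in X}\chi(j)|\le8c+1$. Hence $c\ge\tau/24$. ∎

Theorems 1–3 together answer our question for complete allocations.

**Corollary 1.** *The maximum, over all instances of order $n\ge2$, of the minimum ordinal envy of a complete allocation is $\Theta(\sqrt n)$. If $n$ is a power of two and the instances have at most $d$ distinct rankings, for a fixed $d\ge3$, then it is $\Theta(\log n)$.*

### 4.2 Partial LSA

The empty allocation has no envy. For partial allocations, we therefore ask how many cells must be given up to keep the envy small.

**Theorem 4.** *For every integer $c$ with $1\le c\le\sqrt n/102$, there is an instance in which every partial allocation with ordinal envy at most $c$ leaves at least $n^2/(7344c)$ cells empty.*

*Proof.* Let $s$ be the least power of two with $s\ge(72c)^2$. Then $\sqrt s<102c$, so $s\le n$. Choose $\lfloor n/s\rfloor$ disjoint sets of $s$ items. They have at most $n$ Hadamard sets in total, so there is a two-period instance in which each of these is liked by some agent.

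Since $4c\le\sqrt s/18$, Lemma 9 gives $w(U)\ge\sqrt s/36$ for each chosen set $U$. The number of empty cells is therefore at least
$$\frac n{2s}\cdot\frac{n\sqrt s}{36}=\frac{n^2}{72\sqrt s}\ge\frac{n^2}{7344c}.\qquad∎$$

For small $c$, many short periods give a much stronger bound. Whenever somebody receives several of an agent's favorite items in one period, Lemma 7 forces her to use some of them in that period too. If this happens in too many periods, she runs out of favorite items.

**Theorem 5.** *For all positive integers $n$ and $c$, there is an instance in which every partial allocation $A$ with ordinal envy at most $c$ satisfies $|A|\le32n^{2-1/(8c)}$.*

*Proof.* The bound is trivial unless $n>2^{40c}$, so assume this. Put
$$h=\lfloor n^{1/(8c)}\rfloor\ge32,\qquad K=3h^{6c},\qquad \ell=3ch.$$
We will use the inequalities
$$K\ell\le n\qquad\text{and}\qquad3cK\log n\le n/2.\tag{1}$$
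The first follows from $9c\le h^{2c-1}$ and $h^{8c}\le n$. The second follows from $K\le3n^{3/4}$ and $18c\log n\le\frac13(\log_2n)^2\le n^{1/4}$, where we used $n>2^{40c}$.

*The instance.* A *packing* is a family of $K$ pairwise disjoint sets of $3c$ items each. We claim that there are sets $X_1,\dots,X_n\subseteq M$ such that

1. $\sum_i|X_i|\le2n^2/h^2$, and
2. for every packing, at least $n/2$ of the sets $X_i$ contain a member of the packing.

Put each item into each $X_i$ independently with probability $h^{-2}$. By Markov's inequality, Property 1 fails with probability at most $1/2$. For a fixed packing, $X_i$ contains no member with probability $(1-h^{-6c})^K\le e^{-3}$. Hence Property 2 fails for this packing with probability at most $2^ne^{-3n/2}$. By (1), there are at most $n^{3cK}\le e^{n/2}$ packings. Property 2 thus fails with probability at most $(2/e)^n<1/2$, and the claim follows.

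Let agent $i$ like $X_i$. Divide the rounds into $\lceil n/\ell\rceil\le2n/\ell$ periods of at most $\ell$ rounds each. Let $A$ be an allocation with $\operatorname{env}(A)\le c$. Call period $t$ *rich* if there is a packing each of whose members lies in $B_{a,t}$ for some agent $a$, who may depend on the member.

*Rich periods.* Let period $t$ be rich. By Property 2 and Lemma 7, at least $n/2$ agents $i$ satisfy $|B_{i,t}\cap X_i|\ge3c-2c=c$. No agent receives an item twice, so
$$\sum_t\sum_i|B_{i,t}\cap X_i|\le\sum_i|X_i|\le 2n^2/h^2.$$
There are consequently at most $4n/(ch^2)$ rich periods. Each has at most $\ell n$ cells, so together they have at most $12n^2/h$ cells.

*Other periods.* Suppose period $t$ is not rich. Take a maximal family of disjoint sets of $3c$ items, each contained in some $B_{a,t}$. Its union $Z$ has fewer than $3cK$ items. By maximality, every $B_{a,t}$ has fewer than $3c$ items outside $Z$. By (1), the number of assigned cells in this period is at most
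$$|Z|\ell+3cn\le6cn.$$
Together, these periods have at most $(2n/\ell)\cdot6cn=4n^2/h$ assigned cells.

Therefore $|A|\le16n^2/h\le32n^{2-1/(8c)}$. ∎

In particular, there are instances in which every SD-EF1 allocation assigns only $O(n^{15/8})$ cells.

Apart from the merging of classes in Theorem 3(a), this section never uses the restriction to one item per round. The bounds therefore also hold under plain *cardinality constraints*, with $n$ categories of $n$ goods and at most one good per agent from each category. In that model, a complete EF1 allocation always exists when the additive valuations are known [3]. Our results show that, with rankings alone, the best guarantee for these category sizes is EF$c$ with $c=\Theta(\sqrt n)$.

## 5 NP-hardness

We finally show that the guarantee of Theorem 1 is hard to improve, even on instances that admit an allocation with no ordinal envy.

**Theorem 6.** *There is a constant $\gamma>0$ such that it is NP-hard to distinguish the following two cases, even when every ranking has at most three indifference classes:*

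- *some complete allocation has ordinal envy $0$;*
- *every complete allocation has ordinal envy at least $\gamma\sqrt n$.*

*Proof.* For a coloring $\chi$ and a set $X$, write $\chi(X)=\sum_{j\in X}\chi(j)$. Charikar, Newman and Nikolov [5] proved that there are constants $C\ge1$ and $\gamma_0>0$ for which the following problem is NP-hard. Given $X_1,\dots,X_m\subseteq[\nu]$ with $m\le C\nu$, distinguish between these cases:

- some $\chi\colon[\nu]\to\{-1,1\}$ has $\chi(X_i)=0$ for all $i$;
- every such $\chi$ has $|\chi(X_i)|\ge\gamma_0\sqrt\nu$ for some $i$.

Construct a two-period instance of order $n=2\max\{\nu,m\}\le2C\nu$. Agent $i\le m$ likes $X_i$, and the other agents like $X_1$. Both periods have $n/2$ rounds.

Suppose that $\chi(X_i)=0$ for all $i$. Since $\nu\le n/2$, we can extend $\chi$ to $M$ so that its color classes $M^+$ and $M^-$ have $n/2$ items each. Fill $M^+\times Y_1$ and $M^-\times Y_2$ with Latin squares on one half of the agents. Fill $M^-\times Y_1$ and $M^+\times Y_2$ with Latin squares on the other half. This is a complete allocation. For all $i$ and $t$, every bundle has $|X_i|/2$ cells in $X_i\times Y_t$ and $n/2$ cells in $M\times Y_t$. Its ordinal envy is therefore $0$.

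Conversely, let $A$ be a complete allocation with ordinal envy $c$. Apply Lemma 8 with $U=M$ to obtain an agent $a$, and let $\chi(j)=1$ exactly when $j\in B_{a,1}$. Then $|\chi(X_i)|\le8c$ for all $i$. In the second case, this gives
$$c\ge\frac{\gamma_0\sqrt\nu}{8}\ge\frac{\gamma_0}{8\sqrt{2C}}\sqrt n.$$
Merging the middle classes as in Example 1 completes the proof. ∎

Theorem 1 is thus an additive approximation algorithm for minimum ordinal envy whose error is optimal up to a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Concluding Remarks and Future Work

The Latin square constraint raises the envy that can be guaranteed from rankings from one good to $\Theta(\sqrt n)$ goods. This order is achievable in expected polynomial time, and it is also the limit of efficient additive approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For partial allocations, we have not determined the exact trade-off between envy and empty cells. By Theorems 1 and 5, the ordinal envy needed to assign a fixed positive fraction of the cells lies between $\Omega(\log n)$ and $O(\sqrt n)$ in the worst case. Closing this gap is a natural next step. It would also be interesting to extend Theorem 2 to all orders, and to decide whether complete allocations with bounded ordinal envy always exist when there are only one or two distinct rankings.
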